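# Non-Factorized Identifiable Priors: A Sharp Limit on What Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Wu, Hernández-Lobato and Schölkopf (2021) showed that a variational autoencoder stays identifiable when the outputs of a ReLU network are added to the sufficient statistics of its prior. They appeal to universal approximation to cover arbitrary latent dependence. We determine how far this result extends. Suppose that the decoder is a closed $C^2$ embedding, the noise is known and can be deconvolved, and the usual rank condition holds. Give each of $n\ge2$ latents $m\ge 2$ nondegenerate $C^2$ statistics of its own, and let $r$ further statistics be arbitrary measurable functions. We prove that an observationally equivalent model of this form loses at most $\min\{n,\lfloor 2r/(2m-3)\rfloor\}$ latents, and that this bound is attained.

The same threshold governs learning with ReLU priors. Take the statistics $(x_i,x_i^2)$, Gaussian noise, uniformly regular models and $2r\le n$. Then $n-2r$ latents can be recovered to a small fixed accuracy with a sample size independent of the network. Recovering one more has worst-case sample complexity $\exp(W^{\Theta(L)})$ for networks of width $W\ge3r$ and depth $L$. The lower bound holds even when the decoder is a rotation.

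## 1 Introduction

Causal approaches to out-of-distribution generalization often begin by recovering the latent variables behind the observations. These variables are rarely independent. Two causes of a label, for instance, usually become dependent once the label is known. A theory of latent recovery should therefore allow dependence that changes with the label and the environment.

The iCaRL method of Lu et al. (2021) does this with a model called NF-iVAE. Its prior is an exponential family with two kinds of sufficient statistics: functions of single latents, and the outputs of a ReLU network acting on all latents. Their Theorem 1 identifies every latent up to a componentwise transformation, and their Theorems 2 and 3 concern recovery from infinite data.

ReLU networks play two roles here. They are offered as a model of arbitrary dependence because they approximate any continuous function. The identifiability proof, however, uses that their second derivatives vanish almost everywhere, and this property does not pass to the functions they approximate. We ask what remains identifiable when the dependence really is arbitrary, and how much data it takes to benefit from the ReLU restriction.

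Under the assumptions of Section 3, our contributions are as follows. (1) We bound the number of latents that $r$ arbitrary interaction statistics can entangle, independently of $n$ (Theorem 1). For two statistics per latent the bound is $2r$. (2) We construct examples attaining the bound (Theorem 2). (3) For the statistics $(x_i,x_i^2)$ and Gaussian noise, we show that $n-2r$ latents can be learned at a cost independent of the network, and all $n$ at a cost doubly exponential in its depth (Theorem 3). (4) We prove that for $2r\le n$ the doubly exponential cost is already necessary for $n-2r+1$ latents (Theorem 4).

## 2 Preliminaries

### 2.1 Identifiable Variational Autoencoders

Let $X\in\mathbb R^n$ be latent, $O\in\mathbb R^d$ observed, and $U$ an observed auxiliary variable. In iCaRL, $U$ consists of the target and the environment. A model $\theta=(f,Q,T,\lambda)$ is given by

$$O=f(X)+\varepsilon,\qquad p(x\mid u)=\frac{Q(x)}{\mathcal Z(u)}\exp\langle T(x),\lambda(u)\rangle ,$$

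where $Q>0$ and $T$ takes values in $\mathbb R^k$. The **rank condition** asks for values $u_0,\dots,u_k$ such that

$$\Lambda=\big(\lambda(u_1)-\lambda(u_0),\dots,\lambda(u_k)-\lambda(u_0)\big)$$

is invertible. In the models of Khemakhem et al. (2020a,b), each entry of $T$ depends on one latent.

### 2.2 Non-Factorized Priors

NF-iVAE uses

$$T(x)=\big(T_1(x_1),\dots,T_n(x_n),G(x)\big),\tag{1}$$

where $G:\mathbb R^n\to\mathbb R^r$ is a ReLU network. Its implementation takes $T_i(x_i)=(x_i,x_i^2)$. We call the entries of $G$ **interaction statistics**.

## 3 Problem Setup

### 3.1 A Motivating Example

**Model 1.** Let $n=2$, $t=(x_1+x_2)/\sqrt2$, and $T(x)=(x_1,x_1^2,x_2,x_2^2,g(t))$, with a Gaussian base measure.

- Case 1: $g(t)=t^2$. The priors are all bivariate Gaussians. Any rotation of the latents gives an equivalent model, so neither latent is identifiable.
- Case 2: $g$ is a piecewise linear interpolant of $t^2$ with finitely many pieces. Under the rank condition, both latents are identifiable, however fine the interpolation.

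In Case 2 the latent axes are revealed only by the kinks of $g$, which observation noise blurs. Case 1 shows that one interaction statistic can cost two latents. We will see that it never costs more, even if it couples all $n$ latents and the decoder is nonlinear.

### 3.2 Assumptions for Identification

**Assumption 1.** The decoder $f:\mathbb R^n\to\mathbb R^d$ is a $C^2$ embedding with closed image. The noise is independent of $(X,U)$ and has the same law in all models compared. Its characteristic function is nonzero almost everywhere.

**Assumption 2.** The statistics have the form (1), with $T_i\in C^2(\mathbb R,\mathbb R^{m_i})$ and $m_i\ge2$. No nontrivial linear combination of the entries of $T_i$ is constant on an interval. The map $G$ is measurable.

The condition on $T_i$ is the usual strong exponentiality. The condition on $f$ is somewhat stronger than the injectivity and differentiability stated by Lu et al. It justifies differentiating the change of latent coordinates.

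Two models $\theta,\tilde\theta$ with $n$ latents are **equivalent** if they give the same law of $O$ for every $u$. In that case $\varphi=f^{-1}\circ\tilde f$ is a $C^2$ diffeomorphism of $\mathbb R^n$ (Appendix A.1). The latent $X_i$ is **kept** if $\varphi_i$ depends on only one coordinate, and **lost** otherwise. A kept latent equals a latent of $\tilde\theta$ up to an invertible scalar transformation.

### 3.3 Assumptions for Estimation

Fix $d=n\ge2$, $r\ge1$, $\sigma>0$ and a bound $B$. Put $k=2n+r$.

**Assumption 3.** We have $U\in\{0,\dots,k\}$, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $T_i(x_i)=(x_i,x_i^2)$, and $G$ is continuous. Moreover:

- (a) $f$ is a $C^3$ diffeomorphism, $|f(0)|\le B$, and the derivatives of orders one to three of $f$ and $f^{-1}$ are bounded by $B$.
- (b) Each $\log p(\cdot\mid u)$ is locally Lipschitz, with $|\log p(0\mid u)|\le B$ and $|\nabla\log p(x\mid u)|\le B(1+|x|)$ almost everywhere. Also $p(x\mid u)\le Be^{-|x|^2/B}$.
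- (c) $\|\Lambda\|\le B$ and $\|\Lambda^{-1}\|\le B$.

Let $\mathcal M$ be the class of these models. Let $\mathcal M_{W,L}$ be the subclass in which $G$ is a ReLU network with at most $L$ hidden layers of width at most $W$. Conditions (a)–(c) rule out difficulty caused by an ill-conditioned decoder or rank condition.

An estimator receives $N$ independent observations for each $u$ and returns $n$ measurable features $F_1,\dots,F_n:\mathbb R^n\to\mathbb R$.

**Definition 1.** Let $X\sim p(\cdot\mid0)$ and $0<\gamma<1$. A feature $F$ **$\gamma$-recovers** $X_i$ if $F(f(X))$ has finite positive variance and

$$\mathbb E\operatorname{Var}\big(F(f(X))\mid X_i\big)\le\gamma\operatorname{Var}F(f(X)).$$

The estimator recovers $j$ latents if $j$ distinct features $\gamma$-recover $j$ distinct latents. It need not say which features these are. For a class $\mathcal C$, let $N_j(\mathcal C)$ be the least $N$ for which some estimator recovers $j$ latents with probability at least $3/4$ under every model in $\mathcal C$.

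## 4 The Limits of Non-Factorized Priors

### 4.1 Identifying Latent Variables

**Theorem 1.** *Let $\theta,\tilde\theta$ be equivalent models satisfying Assumptions 1 and 2, and let $\theta$ satisfy the rank condition. Suppose that all but at most $\rho$ entries of $\tilde G$ are computed by ReLU networks. Then the set $S$ of lost latents of $\theta$ satisfies*

$$\sum_{i\in S}\Big(m_i-\frac32\Big)\le\rho .$$

The case $\rho=0$ is the latent identifiability of NF-iVAE. For $\rho>0$, the remaining statistics need not be sparse, small or continuous.

**Theorem 2.** *Let $n\ge2$, $m_1,\dots,m_n\ge2$ and $S\subseteq\{1,\dots,n\}$, and put $r=\lceil\sum_{i\in S}(m_i-3/2)\rceil$. There are two equivalent models with these dimensions whose set of lost latents is $S$. Both satisfy Assumptions 1 and 2 and the rank condition. Both have linear decoders and linearly independent analytic statistics.*

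**Corollary 1.** *Consider models satisfying Assumptions 1 and 2 and the rank condition, with $n\ge2$, all $m_i=m$, and at most $r$ interaction statistics. The largest number of latents lost between two equivalent models is exactly*

$$\min\Big\{n,\Big\lfloor\frac{2r}{2m-3}\Big\rfloor\Big\}.$$

*In particular, the ReLU restriction can be dropped without losing any latent if and only if $m\ge r+2$.*

### 4.2 Learning Latent Variables

By Theorem 1, all $n$ latents are identifiable within $\mathcal M_{W,L}$. Their statistical costs are nevertheless very different.

**Theorem 3.** *There is a constant $C=C(n,r,\sigma,B,\gamma)$ such that:*

- *(a) $N_{n-2r}(\mathcal M)\le C$ if $2r<n$;*
- *(b) $N_n(\mathcal M_{W,L})\le\exp\big(C(W+1)^{4L}\big)$ for all $W,L\ge1$.*

**Theorem 4.** *Let $W\ge3r$, $L\ge1$, $\gamma\le(16n)^{-2}$ and $B\ge B_0$, where $B_0$ depends only on $n$ and $r$. Put*

$$s=2\min\{r,\lfloor n/2\rfloor\},\qquad b=\lfloor W/r\rfloor-1,\qquad\tau=\frac{\sigma}{\sqrt{1+2\sigma^2}}.$$

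*There are $8n$ models in $\mathcal M_{W,L}$, with rotations as decoders and a standard Gaussian base measure, with the following property. If*

$$N\le\frac1{64k}\exp\Big(\frac{\pi\tau}{2}\,b^{L}\Big),$$

*then every estimator, under at least one of these models, recovers more than $n-s$ latents with probability at most $1/4$.*

Since $b\ge\max\{2,W/(3r)\}$, the two theorems locate the threshold exactly.

**Corollary 2.** *Fix $n,r,\sigma,B,\gamma$ as in Theorem 4, with $2r\le n$ or $n$ even. Let $1\le j\le n$ and $W\ge3r$. If $j\le n-2r$, then $N_j(\mathcal M_{W,L})$ is bounded uniformly in $W$ and $L$. If $j>n-2r$, then*

$$\log\log N_j(\mathcal M_{W,L})=\Theta(L\log W)\qquad\text{as }W^L\to\infty .$$

For example, take two latents, one interaction statistic, $\sigma=0.1$, and two hidden layers of 50 units. Theorem 4 shows that recovering even one latent needs more than $10^{150}$ samples in the worst case.

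The approximation rate of ReLU networks would by itself suggest only a single exponential in $L$. The second exponential arises because a deep network can make its approximation error exactly periodic on a long interval. Gaussian noise then removes almost all trace of that error. All four theorems are proved in Appendix A.

## 5 Related Work

**Identifiability.** Comparing log-density ratios and taking mixed derivatives is the method of Hyvärinen et al. (2019) and Khemakhem et al. (2020a), and our proof starts there. Yi et al. (2026) develop a general framework around such ratios. Khemakhem et al. (2020b) allow dependence through the base measure, and Lu et al. (2021) through ReLU statistics. The closest result for general dependence is that of Zhang et al. (2024), who confine the mixing of a latent to certain neighbors in the Markov network. Their conclusion imposes no restriction when that network is complete, which one interaction statistic can bring about. Theorem 1 still keeps $n-2$ latents in that case. Other results use mechanism sparsity (Lachapelle et al., 2024) or conditions on changing causal mechanisms (Ng et al., 2026).

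**Finite samples.** Lyu and Fu (2022) and Jiang (2026) study sample sizes for contrastive nonlinear ICA with independent sources. Wu (2026) proves stability for a different identifiable model, with a modulus that depends on a complexity budget. We know of no earlier sample complexity bound for NF-iVAE, nor of a sharp threshold of the kind in Corollary 2.

**Techniques.** Functions that are additive in two coordinate systems are abelian relations in the sense of web geometry. In the plane, Lemma 2 below corresponds to Bol's bound of three for a 4-web. The classical bounds in higher dimension (Chern and Griffiths, 1978) assume general position, which we cannot assume. Lemma 1 adapts the joint diagonalization argument of source separation (Belouchrani et al., 1997). Lemma 3 is a version of the sawtooth construction of Telgarsky (2016) and Yarotsky (2017), who also count linear pieces along lines. Gaussian damping of high frequencies underlies lower bounds for deconvolution (Fan, 1991) and lattice smoothing (Micciancio and Regev, 2007).

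## 6 Looking Forward

In the setting of Corollary 2, the number of latents that can be learned uniformly over network sizes is set by the network's output dimension. This suggests keeping that dimension small. The Colored MNIST model of Lu et al. has $n=10$ and $r=45$, so by Corollary 1 its guarantee for every latent depends on exact piecewise linearity. Its width is below $3r$, so the numerical bound of Theorem 4 does not apply to that particular network.

Three questions remain. The constant in Theorem 3 comes from compactness and is not explicit. Our bounds on $\log N$ have orders $b^L$ and $(W+1)^{4L}$, so the exact exponent is undetermined. Finally, our results concern worst-case latent recovery, the first phase of iCaRL. They leave open when good prediction is possible without it.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Part I finds many functions that are additive in both latent coordinate systems. Part II bounds the number of such functions near a point. Part III combines the local bounds, since different latents may be lost in different regions.

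#### Part I

The characteristic function of the noise is nonzero almost everywhere, so the two models give the same noise-free laws. Their supports are the images of $f$ and $\tilde f$, which therefore coincide. Hence $\varphi=f^{-1}\circ\tilde f$ is a $C^2$ diffeomorphism, and

$$p(\varphi(z)\mid u)\,|\det D\varphi(z)|=\tilde p(z\mid u)\quad\text{a.e.}$$

Take logarithms at $u_1,\dots,u_k$ and subtract the equation at $u_0$. Form $\tilde\Lambda$ from $\tilde\lambda$ at the same values. For every $\mu\in\mathbb R^k$ we obtain

$$\langle\mu,T(\varphi(z))\rangle=\langle\tilde\Lambda\Lambda^{-1}\mu,\tilde T(z)\rangle+\text{const}\quad\text{a.e.}\tag{2}$$

Let $V_i$ be the span of the entries of $T_i$, and let $V=\bigoplus_iV_i$. Define

$$\mathcal A=\Big\{(a_i)\in V:\ \partial_j\partial_l\sum_ia_i(\varphi_i(z))=0\text{ for all }z\text{ and all }j\ne l\Big\}.$$

Identify $V$ with the vectors $\mu$ that put zero weight on $G$. At most $\rho$ linear conditions on $\mu\in V$ remove the non-ReLU entries of $\tilde G$ from (2). Both sides are then continuous, so they agree everywhere. The mixed derivatives of the right side vanish on a dense open set. The left side is $C^2$, so its mixed derivatives vanish everywhere. Therefore

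$$\dim\mathcal A\ge\sum_im_i-\rho.\tag{3}$$

#### Part II

**Lemma 1.** *Let $M$ be a $p\times n$ matrix of rank $p$ in which every row has at least two nonzero entries. Then*

$$\mathcal D=\{\alpha\in\mathbb R^p:M^\top\operatorname{diag}(\alpha)M\text{ is diagonal}\}$$

*has dimension at most $p/2$.*

*Proof.* Assume $\mathcal D\neq\{0\}$. Delete each row $i$ for which $\alpha_i=0$ throughout $\mathcal D$. This preserves $\dim\mathcal D$ and does not increase $p$. Now some $\beta\in\mathcal D$ has no zero entry.

The range of $M^\top\operatorname{diag}(\beta)M$ is the row space of $M$. Since this matrix is diagonal, the row space is a coordinate subspace. After deleting zero columns, we may therefore assume that $M$ is square and invertible.

For $\alpha\in\mathcal D$, the matrix

$$M^{-1}\operatorname{diag}(\alpha_i/\beta_i)M=\big(M^\top\operatorname{diag}(\beta)M\big)^{-1}M^\top\operatorname{diag}(\alpha)M$$

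is diagonal, with entries $c_j$, say. Thus $\alpha_i/\beta_i=c_j$ whenever $M_{ij}\ne0$.

Consider the bipartite graph joining row $i$ to column $j$ when $M_{ij}\ne0$. The ratio $\alpha_i/\beta_i$ is constant on each component, so $\dim\mathcal D$ is at most the number of components. By invertibility, each component has equally many rows and columns. Each has at least two columns, so there are at most $p/2$ components. ∎

Let $\Omega_i$ be the open set on which $\nabla\varphi_i$ has at least two nonzero entries.

**Lemma 2.** *Let $z^\circ\in\bigcap_{i\in I}\Omega_i$. The tuples $(a_i)\in\bigoplus_{i\in I}V_i$ for which $\sum_{i\in I}a_i\circ\varphi_i$ has vanishing mixed second derivatives near $z^\circ$ form a space of dimension at most $3|I|/2$.*

*Proof.* Write $x=\varphi(z)$ and $x^\circ=\varphi(z^\circ)$. Near $z^\circ$, such a tuple satisfies

$$\sum_{i\in I}\big[a_i''(x_i)\,\partial_j\varphi_i\,\partial_l\varphi_i+a_i'(x_i)\,\partial_j\partial_l\varphi_i\big]=0\qquad(j\ne l).\tag{4}$$

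**Step I.** We show that the tuple is determined by the numbers $a_i'(x_i^\circ)$ and $a_i''(x_i^\circ)$, $i\in I$. Suppose that they all vanish. Fix $i\in I$, and choose $j\ne l$ with $\partial_j\varphi_i\,\partial_l\varphi_i\ne0$ at $z^\circ$. Evaluate (4) along the curve

$$y\mapsto\varphi^{-1}\big(x^\circ+(y-x_i^\circ)e_i\big).$$

Only the coordinate $x_i$ moves, so every term with another index is zero. Hence $a_i''(y)=c(y)a_i'(y)$ near $x_i^\circ$, with $c$ continuous. Since $a_i'(x_i^\circ)=0$, uniqueness for linear differential equations gives $a_i'=0$ on an interval. Assumption 2 then gives $a_i=0$.

**Step II.** The tuples with $a_i'(x_i^\circ)=0$ for all $i\in I$ form a subspace of codimension at most $|I|$. On this subspace, the map to $(a_i''(x_i^\circ))_{i\in I}$ is injective by Step I. By (4), its image lies in the space $\mathcal D$ of Lemma 1 for the matrix with rows $\nabla\varphi_i(z^\circ)$. These rows are independent because $\varphi$ is a diffeomorphism. The total dimension is thus at most $|I|+|I|/2$. ∎

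#### Part III

Consider a convex open set disjoint from $\Omega_i$. At each of its points, $\nabla\varphi_i$ has exactly one nonzero entry. By connectedness the position of that entry is constant, so $\varphi_i$ depends on one coordinate there. In particular, $S=\{i:\Omega_i\ne\emptyset\}$.

The boundaries of the $\Omega_i$ are closed and nowhere dense. We can therefore choose points $z^1,\dots,z^q$, outside all these boundaries, such that the sets $S_t=\{i:z^t\in\Omega_i\}$ cover $S$. Put

$$I_t=S_t\setminus\bigcup_{t'<t}S_{t'},\qquad\mathcal A_t=\{a\in\mathcal A:a_i=0\text{ for }i\in I_1\cup\dots\cup I_t\},\qquad \mathcal A_0=\mathcal A.$$

Let $a\in\mathcal A_{t-1}$. Near $z^t$, each term $a_i\circ\varphi_i$ with $i\notin S_t$ depends on one coordinate. Each term with $i\in S_t\setminus I_t$ is zero. So $(a_i)_{i\in I_t}$ lies in the space of Lemma 2. The restriction map $a\mapsto(a_i)_{i\in I_t}$ on $\mathcal A_{t-1}$ has kernel $\mathcal A_t$, which gives

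$$\dim\mathcal A_{t-1}-\dim\mathcal A_t\le\tfrac32|I_t|.$$

Summing over $t$ and using $\dim\mathcal A_q\le\sum_{i\notin S}m_i$, we get

$$\dim\mathcal A\le\tfrac32|S|+\sum_{i\notin S}m_i .$$

Comparison with (3) proves the theorem. ∎

### A.2 Proof of Theorem 2

In both models take

$$T_i(y)=\big(y,y^2,\cos y,\dots,\cos((m_i-2)y)\big),$$

with no cosines if $m_i=2$. Define new coordinates $z=Mx$, with $z_i=x_i$ for $i\notin S$, as follows.

- If $|S|\ge2$, split $S$ into $\lfloor|S|/2\rfloor$ blocks of size two or three. On each block let $M$ be an orthogonal matrix with no zero entry.
- If $S=\{i\}$, put $z_i=x_i+x_j$ for some $j\ne i$.

Then $x_i$ depends on a single $z$-coordinate exactly when $i\notin S$.

Let $V$ and $\tilde V$ be the spans of the entries of all $T_i(x_i)$ and all $T_i(z_i)$, viewed as functions of $x$. Each has dimension $\sum_im_i$. We count the dimensions that $\tilde V$ adds to $V$.

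The linear functions add none. The cosines add $\sum_{i\in S}(m_i-2)$, since the new frequency vectors differ, even up to sign, from each other and from the old ones. For the squares, consider an orthogonal block of size $p$. If $M^\top DM=D'$ with $D,D'$ diagonal, then $DM=MD'$, which forces $D$ to be scalar. So the block adds $p-1$ dimensions. In the singleton case the squares add one. In total,

$$\dim(V+\tilde V)-\dim V=\sum_{i\in S}(m_i-2)+\lceil|S|/2\rceil=r .$$

Choose $G$ and $\tilde G$, each with $r$ entries, so that $T(x)$ and $\tilde T(Mx)$ are both bases of $V+\tilde V$. Let $Q$ be standard Gaussian, $\lambda(0)=0$, and $\lambda(u)=\kappa e_u$ for $1\le u\le k$. The statistics grow at most quadratically, so the priors are normalizable for small $\kappa>0$.

The first model has latent $X$ and the identity as decoder. The second has latent $MX$, decoder $M^{-1}$ and statistics $\tilde T$. Its natural parameters come from an invertible change of basis, so both models satisfy the rank condition. They are equivalent by construction. ∎

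### A.3 Proof of Theorem 3

Let $q_u$ be the density of $f(X)$ given $U=u$, and put

$$D(\theta,\tilde\theta)=\max_u\|q_u-\tilde q_u\|_\infty .$$

No constant below depends on $W$ or $L$.

**Step I: estimating the densities.** By Assumption 3, the $q_u$ are uniformly Lipschitz. Let $K$ be a real even Schwartz function with integral one and Fourier transform $\hat K$ supported in the unit ball. Let $\hat\chi_u$ be the empirical characteristic function of the observations at $u$. The standard deconvolution estimator is

$$\hat q_u(o)=(2\pi)^{-n}\int e^{-i\omega\cdot o}\,\hat K(a\omega)\,e^{\sigma^2|\omega|^2/2}\,\hat\chi_u(\omega)\,d\omega .$$

Its mean is the convolution of $q_u$ with $a^{-n}K(\cdot/a)$. The mean absolute error of $\hat\chi_u(\omega)$ is at most $N^{-1/2}$. Hence

$$\mathbb E\|\hat q_u-q_u\|_\infty\le Ca+Ca^{-n}e^{\sigma^2/(2a^2)}N^{-1/2}.$$

Given $\delta\in(0,1]$, take $a$ to be a small multiple of $\delta$. By Markov's inequality, $\exp(C/\delta^2)$ samples give $\max_u\|\hat q_u-q_u\|_\infty\le\delta/3$ with probability at least $3/4$.

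The densities lie in the separable space $C_0(\mathbb R^n)$, so the class under consideration has a countable $D$-dense subset. Choose the first member $\tilde\theta$ whose densities are within $\delta/2$ of the estimates, or an arbitrary member if there is none. Return the coordinates of $\tilde f^{-1}$. With probability at least $3/4$ we have $D(\theta,\tilde\theta)\le\delta$. It remains to choose $\delta$.

**Step II: passing to limits.** Let $\theta_\nu,\tilde\theta_\nu\in\mathcal M$ satisfy $D(\theta_\nu,\tilde\theta_\nu)\to0$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which, in both sequences:

- the decoders and their inverses converge locally in $C^2$;
- the log-priors converge locally uniformly;
- the matrices $\Lambda$ converge to invertible matrices.

We may normalize $G(0)=0$. Writing $\ell_u(x)=\log[p(x\mid u)/p(x\mid0)]$, we then have

$$\Lambda^\top T(x)=\big(\ell_u(x)-\ell_u(0)\big)_{u=1}^k,\tag{5}$$

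so the interaction statistics converge as well. The limiting priors are positive, and they integrate to one by the tail bound. The limits are thus equivalent models satisfying the hypotheses of Theorem 1 with $\rho=r$. The maps $\varphi_\nu=f_\nu^{-1}\circ\tilde f_\nu$ converge locally in $C^2$ to the corresponding map $\varphi$.

Suppose that $X_i$ is kept in the limit. Then some coordinate $(\varphi^{-1})_j$ is a nonconstant function of $x_i$ alone, and distinct $i$ give distinct $j$. The functions $(\varphi_\nu^{-1})_j$ converge to it and have uniformly linear growth. By dominated convergence, under $p_\nu(\cdot\mid0)$ their mean squared distance to it tends to zero, while their variance has a positive limit. Hence $(\tilde f_\nu^{-1})_j$ $\gamma$-recovers $X_i$ for all large $\nu$.

**Step III: part (a).** We claim that for some $\delta>0$, the inequality $D(\theta,\tilde\theta)\le\delta$ in $\mathcal M$ implies that $\tilde f^{-1}$ recovers $n-2r$ latents of $\theta$. Otherwise there is a sequence of failing pairs with $D\to0$. By Theorem 1, its limit keeps at least $n-2r$ latents, contradicting Step II. Step I now proves (a).

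**Step IV: part (b).** Put $P=(W+1)^L$. By Step I, it suffices to find $c>0$ such that $D(\theta,\tilde\theta)\le cP^{-2}$ in $\mathcal M_{W,L}$ implies recovery of all latents.

Suppose that there is no such $c$. Then there are failing pairs in classes $\mathcal M_{W_\nu,L_\nu}$ whose distances $\delta_\nu$ satisfy $\delta_\nu P_\nu^2\to0$. Pass to a limit as in Step II. We obtain a contradiction by showing that the limit keeps every latent.

On compact sets the densities $q_u$ are uniformly bounded below, so the log-density ratios of each pair differ by $O(\delta_\nu)$. Let $H_\nu$ be either $\varphi_{\nu,i}$ or $\varphi_{\nu,i}^2$, and let $H$ be its limit. By (5) and Assumption 3(c), on each compact set

$$H_\nu(z)=\langle\mu_\nu,\tilde T_\nu(z)\rangle+c_\nu+O(\delta_\nu)\tag{6}$$

for some vectors $\mu_\nu$ and constants $c_\nu$.

Any line is cut by fewer than $P_\nu$ breakpoints into open intervals on which the activation pattern of $\tilde G_\nu$ is constant. Indeed, on each interval produced by the earlier layers, the next layer has at most $W_\nu$ affine preactivations. Their isolated zeros split it into at most $W_\nu+1$ intervals.

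Fix $j\ne l$ and a cube of side $\kappa$, and put $h=\kappa/(5P_\nu)$. For $z$ uniform in the cube, consider the square with vertices

$$z,\quad z+he_j,\quad z+he_l,\quad z+he_j+he_l.$$

Each side contains a breakpoint of its line with probability at most $P_\nu h/\kappa=1/5$. So for some $z$, all four vertices have the same activation pattern. The network agrees with a single affine map at these vertices. The mixed difference of every entry of $\tilde T_\nu$ over this square is therefore zero.

By (6), the mixed difference of $H_\nu$ is $O(\delta_\nu)$. By the mean value theorem, $\partial_j\partial_lH_\nu=O(\delta_\nu P_\nu^2)$ at some point of the square. In the limit, $\partial_j\partial_lH$ has a zero in the concentric closed cube of side $2\kappa$. The cube was arbitrary, so $\partial_j\partial_lH\equiv0$. Applying this to both choices of $H$ gives

$$2\,\partial_j\varphi_i\,\partial_l\varphi_i=\partial_j\partial_l(\varphi_i^2)-2\varphi_i\,\partial_j\partial_l\varphi_i=0 .$$

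Thus every $\Omega_i$ is empty, and every latent is kept. ∎

### A.4 Proof of Theorem 4

Part I builds a network whose error in approximating $t^2$ is periodic. Part II shows that noise hides this error. Part III constructs the models. Throughout this proof, put

$$P=b^L\ge2,\qquad R=\sqrt{\pi\tau P},\qquad h=\frac{2R}P,\qquad\xi=e^{-\pi\tau P/2}.$$

These choices, together with $\tau<1/\sqrt2$, give

$$e^{-R^2/2}=e^{-2\pi^2\tau^2/h^2}=\xi,\qquad h^2=4\pi\tau/P<9/2.\tag{7}$$

Let $\psi$ be the even, 1-periodic function equal to $y(1-y)$ on $[0,1]$.

#### Part I

**Lemma 3.** *A ReLU network with $L$ hidden layers of width $b+1$ computes*

$$g(t)=\begin{cases}t^2+h^2\,\psi\big((t+R)/h\big),&|t|\le R,\\ R^2,&|t|>R.\end{cases}$$

*Proof.* On $[0,1]$, define $\Delta(y)=\operatorname{dist}(by,2\mathbb Z)$ and $\zeta(y)=\psi(y)-b^{-2}\psi(by)$. Both are piecewise linear with knots at the points $j/b$. The function $\zeta$ interpolates $\psi$ at these knots, so it is nonnegative.

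Let $y_0$ be $(t+R)/(2R)$ clipped to $[0,1]$, and let $y_{l+1}=\Delta(y_l)$. Then $y_l\equiv\pm b^ly_0\pmod2$, so

$$\sum_{l=0}^{L-1}b^{-2l}\zeta(y_l)=\psi(y_0)-b^{-2L}\psi(b^Ly_0).$$

Since $4R^2\psi(y_0)=(R^2-t^2)_+$, it follows that

$$g(t)=R^2-4R^2\sum_{l=0}^{L-1}b^{-2l}\zeta(y_l).$$

The first layer has the units $\big((t+R)/(2R)-j/b\big)_+$ for $0\le j\le b$. Both $\zeta(y_0)$ and $y_1$ are affine in these units. For $1\le l<L$, layer $l+1$ has the units $(y_l-j/b)_+$ for $0\le j<b$, which give $\zeta(y_l)$ and $y_{l+1}$. One more unit carries the nonnegative partial sum. ∎

By (7), we also have the bounds

$$|g(t)-t^2|\le t^2+2,\qquad|g'(t)|\le2|t|+3\quad\text{a.e.}\tag{8}$$

#### Part II

**Lemma 4.** *Let $\mu=\mathcal N(0,\Sigma)$ with $I\preceq\Sigma^{-1}\preceq2I$. Let $t$ be the projection onto a unit vector, and let $|c|\le1/4$. Let $\mu'$ be the probability measure proportional to $e^{c(g(t)-t^2)}\mu$. Then*

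$$\operatorname{TV}\big(\mu*\mathcal N(0,\sigma^2I),\ \mu'*\mathcal N(0,\sigma^2I)\big)\le8\xi .$$

*Proof.* We may assume $\xi\le1/2$. Expectations refer to a draw from $\mu$ and its noisy observation $O$. Put

$$w_1(t)=e^{c(g(t)-t^2)},\qquad w(t)=e^{ch^2\psi((t+R)/h)}.$$

The function $w$ has period $h$ and agrees with $w_1$ on $[-R,R]$. By (7), $|\log w|\le9/32$, so $3/4\le w\le4/3$. Let $\bar w$ be its mean over a period.

**Step I: the tails.** The variable $t$ is centered Gaussian with variance at most one. Thus $\Pr(|t|>R)\le e^{-R^2/2}=\xi$. Comparison with a standard Gaussian also gives

$$\mathbb E\big[w_1;|t|>R\big]\le\mathbb E\big[e^{(t^2-R^2)/4};|t|>R\big]\le\frac{e^{-R^2/4}}{\sqrt{2\pi}}\int_{|y|>R}e^{-y^2/4}dy\le\sqrt2\,\xi .$$

Hence $\mathbb E|w_1-w|\le(\sqrt2+4/3)\xi\le3\xi$.

**Step II: the periodic part.** Given $O$, the noise-free vector is Gaussian with covariance $(\Sigma^{-1}+\sigma^{-2}I)^{-1}\succeq\tau^2I$. By (7), for every integer $j$,

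$$\big|\mathbb E[e^{2\pi ijt/h}\mid O]\big|\le\xi^{j^2}.$$

The Fourier series of $w$ converges absolutely because $w$ is Lipschitz. Its coefficients have modulus at most $\bar w$ because $w>0$. Therefore

$$\big|\mathbb E[w\mid O]-\bar w\big|\le2\bar w\sum_{j\ge1}\xi^{j^2}\le4\bar w\xi .$$

**Step III: normalization.** Let $J=\mathbb E[w_1\mid O]/\bar w$. Since $\bar w\ge3/4$, the first two steps give $\mathbb E|J-1|\le8\xi$. The likelihood ratio of the two noisy laws is $J/\mathbb EJ$. Their total variation distance is

$$\tfrac12\mathbb E\big|J/\mathbb EJ-1\big|\le\tfrac12\big(|1-\mathbb EJ|+\mathbb E|J-1|\big)\le8\xi .\qquad∎$$

#### Part III

**Step I: a reference family.** For $0\le\alpha<8n$, let $A_\alpha$ rotate each of the coordinate planes $(1,2),\dots,(s-1,s)$ by the angle $\alpha\pi/(16n)$ and fix the other coordinates. Write $o=A_\alpha x$ and $t_l=(x_{2l-1}+x_{2l})/\sqrt2$ for $l\le s/2$. Fix a unit vector $v$ such that $v\cdot o$ is not proportional to any $t_l$ for any $\alpha$.

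Let $H_1,\dots,H_k$ list the following functions of $o$:

- $o_i$ and $o_i^2$ for $1\le i\le n$;
- $(o_{2l-1}+o_{2l})^2/2$ for $1\le l\le s/2$;
- $(v\cdot o-j)_+$ for $1\le j\le r-s/2$.

Define the noise-free reference laws by $q_0^*=\mathcal N(0,I)$ and $q_u^*\propto q_0^*e^{-H_u/4}$. They do not depend on $\alpha$.

**Step II: the models.** For each $\alpha$, the functions

$$x_i,\qquad x_i^2,\qquad t_l^2,\qquad(v\cdot A_\alpha x-j)_+$$

form another basis of the span of the $H_u$. This is because both lists span all quadratic forms in each rotated plane. Let $\lambda_\alpha(u)$ be the coordinate vector of $-H_u/4$ in this basis, and put $\lambda_\alpha(0)=0$. The matrix $\Lambda_\alpha$ is invertible and does not depend on $W$, $L$ or $\sigma$.

Model $\alpha$ has decoder $A_\alpha$, standard Gaussian base measure and natural parameters $\lambda_\alpha$. Its statistics are the basis above, with each $t_l^2$ replaced by $g(t_l)$. They remain linearly independent modulo constants, since each interaction statistic has a kink that no other has.

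By Lemma 3, each interaction statistic needs width at most $b+1$. All $r$ of them thus fit into width $W$ and depth $L$.

Suppose that $H_u=(e\cdot o)^2$ for a unit vector $e$ in the $l$-th rotated plane. If $e$ has coordinates $(\cos\beta,\sin\beta)$ along the $x$-axes of that plane, the coefficient of $t_l^2$ in $H_u$ is $\sin2\beta$. No other interaction statistic appears. The noise-free law in model $\alpha$ is therefore proportional to

$$e^{c(g(t_l)-t_l^2)}q_u^*,\qquad|c|\le1/4,$$

where $q_u^*$ is centered Gaussian with precision $I+\frac12ee^\top$. For every other $u$, including $u=0$, it equals $q_u^*$.

These formulas and (8) verify Assumption 3(b) with a constant depending only on $n$ and $r$. The same is true of 3(a) and 3(c), since there are only $8n$ decoders and matrices $\Lambda_\alpha$. So all the models lie in $\mathcal M_{W,L}$ when $B\ge B_0(n,r)$.

Let $\mathbb P_\alpha$ and $\mathbb P_*$ be the laws of the whole noisy sample under model $\alpha$ and under the reference family. Lemma 4 and the bound on $N$ give

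$$\operatorname{TV}(\mathbb P_\alpha,\mathbb P_*)\le8kN\xi\le1/8.\tag{9}$$

**Step III: one feature cannot serve two models.** In every model, the noise-free observation at $u=0$ is standard Gaussian. Consider one of the first $s$ latents of model $\alpha$ and one of the first $s$ latents of model $\alpha'\ne\alpha$. They are projections of this Gaussian onto lines at angle at least $\vartheta=\pi/(16n)$.

Gebelein's inequality (1941) states that square-integrable functions of two jointly Gaussian scalars have absolute correlation at most that of the scalars. Nonzero centered functions of our two latents therefore make an angle at least $\vartheta$ in $L^2$.

If a feature $\gamma$-recovers a latent, then after centering it makes an angle at most $\arcsin\sqrt\gamma$ with its conditional expectation given that latent. We have

$$\arcsin\sqrt\gamma\le\arcsin\frac1{16n}<\frac\vartheta2 .$$

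By the triangle inequality for angles, no feature recovers both latents.

Let $E_\alpha$ be the event that some returned feature $\gamma$-recovers one of the first $s$ latents of model $\alpha$. There are $n$ features, so at most $n$ of these $8n$ events occur together. Hence $\mathbb P_*(E_\alpha)\le1/8$ for some $\alpha$. By (9), $\mathbb P_\alpha(E_\alpha)\le1/4$. Recovering more than $n-s$ latents of model $\alpha$ implies $E_\alpha$, which proves the theorem. ∎
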